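# An Almost Effective Process with No Optimal Predictor, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalociński and Steifer constructed a binary process on which no total computable predictor attains the infimum of the lower asymptotic error rates. Their construction consults an uncomputable list of all such predictors, and the infimum is zero. Here it is determined how much of this uncomputability is needed. If the infimum $\alpha$ is not attained on a sequence $x$, then $\emptyset''\le_T x'\oplus\alpha$. For $\alpha=0$, this means that $x$ itself computes a list of exactly the total computable predictors. Yet for suitable positive $\alpha$ no oracle is needed: a coin-tossing program can print a sequence with no optimal predictor with any prescribed probability of success below one, although probability one is impossible. The values that the unattained infimum can take with positive probability are precisely the numbers in $(0,1/2)$ that are left-c.e. and Turing complete relative to the halting problem. The corresponding classification is given for coin-tossing programs with an arbitrary oracle.

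## 1 Introduction

A predictor reads a binary sequence and guesses each bit before it is revealed. Its quality may be measured by the asymptotic frequency of wrong guesses. For stationary ergodic processes the best possible frequency is attained by a universal scheme [1], which can be made deterministic and computable [2].

Without stationarity the situation is different. Call a predictor *proper* if it is total and computable. Kalociński and Steifer [3], extending their work on individual sequences [4], found a process with two properties. Every proper predictor is almost surely outperformed by another one, where predictors are compared by the lower limits of their error rates. At the same time, proper predictors achieve arbitrarily small errors. This process is defined by diagonalization against a list of all proper predictors, so its description requires an uncomputable object. We ask whether the phenomenon can be produced by weaker means, and in particular by a computer.

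The answer depends on the value of the infimum of errors. If it is zero, the list cannot be avoided: almost every realization of any such process computes one. More generally, on a sequence with no optimal predictor, the Turing jump of the sequence and the infimum together decide which programs are proper predictors. This bound leaves open the possibility that the missing information is carried by the infimum. We show that it can be, and we characterize the infima obtainable by a coin-tossing program with any given oracle.

Several earlier results are related. Hirschfeldt, Jockusch, McNicholl and Schupp [5] studied attainment of the best error for guesses that do not depend on the past, using upper limits of errors. In that setting, an unattained infimum equal to zero occurs in every nonzero c.e. degree, so there is no analogue of our lower bound. They also observed that a diagonalization like the one in [3] can be carried out in any high degree.

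Moser and Stephan [6] proved that sequences of Bennett depth $\epsilon n$ occur exactly in the high degrees, and that sequences of smaller depth can be low. Their argument, like that of Nies, Stephan and Terwijn [7], derives highness from the running times needed to detect regularities. We use this idea too, and our case of zero infimum is close to these results. In our setting, however, the advantage of slower predictors has no fixed positive lower bound. This is why the infimum enters the theorem and why low examples exist.

Finally, V'yugin [8] gave a probabilistic algorithm that, with probability close to one, prints a sequence on which computable forecasts are miscalibrated. Our algorithm has a different task, since it must also supply better and better predictors. Bienvenu and Porter [9] showed that probabilistic algorithms produce strongly deep sequences with probability zero. Theorem 4(b) is a statement of the same kind for prediction.

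## 2 Prerequisites

We write $\mathbb N=\{1,2,\dots\}$ and $x_1^n=x_1\dots x_n$. The notation for errors follows [3].

**Definition 1** (errors). *A predictor is a total function $f:\{0,1\}^*\to\{0,1\}$. It is proper if it is computable. For $x\in\{0,1\}^\omega$, let*
$$\varsigma(f,x_1^n):=\frac{\#\{i\le n: f(x_1^{i-1})\ne x_i\}}{n}.$$
*The lower and upper limits of this ratio are denoted by $\varsigma_-(f,x)$ and $\varsigma_+(f,x)$. We put*
$$\varsigma_*(x):=\inf\{\varsigma_-(f,x): f\text{ is proper}\}.$$

**Definition 2** (unoptimal sequences). *A sequence $x$ is unoptimal if $\varsigma_-(f,x)>\varsigma_*(x)$ for every proper $f$. It is strongly unoptimal if for every proper $f$ there is a proper $g$ with $\varsigma_+(g,x)<\varsigma_-(f,x)$.*

Almost every realization of the process of [3] is strongly unoptimal and has $\varsigma_*=0$.

**Definition 3** (effective sources). *A process $X$ is $A$-computable if the probabilities $P(X_1^n=\sigma)$ are uniformly computable with oracle $A$. An $A$-generator is a program with oracle $A$ that tosses a fair coin and prints bits one after another. A run stalls if it prints only finitely many bits.*

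Every $A$-computable process is the output of an $A$-generator that stalls with probability zero.

Our reference for computability theory is [10]. The jump of $A$ is $A'$, the join is $\oplus$, and c.e. means computably enumerable. An oracle $A$ is *high* if $\emptyset''\le_T A'$ and *low* if $A'\le_T\emptyset'$. As an oracle, a real $\alpha$ stands for its lower cut $\{q\in\mathbb Q:q<\alpha\}$. It is *left-c.e. in* $B$ if this cut is c.e. in $B$, and *right-c.e. in* $B$ if $\{q\in\mathbb Q:q>\alpha\}$ is c.e. in $B$. A $\Pi^0_1$ class is the set of sequences having no prefix in a given c.e. set of strings.

Let $\varphi_1,\varphi_2,\dots$ be a standard enumeration of the partial computable functions from $\{0,1\}^*$ to $\{0,1\}$, with $\varphi_1$ constantly $0$. The set $\mathrm{Tot}=\{e:\varphi_e\text{ is total}\}$ is Turing equivalent to $\emptyset''$, and its complement is c.e. in $\emptyset'$. Hence, for $B\ge_T\emptyset'$, we have $\emptyset''\le_T B$ if and only if $\mathrm{Tot}$ is c.e. in $B$.

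Let $T_e(n)$ be the least $t$ such that $\varphi_e$ halts within $t$ steps on each string of length less than $n$, with $T_e(n)=\infty$ if there is none. The function $T_e$ is nondecreasing, and the relation $T_e(n)\le t$ is decidable.

A function $G:\mathbb N\to\mathbb N$ is *escaping* if, for every total computable $T$, we have $G(n)\ge T(n)$ infinitely often. An oracle has *hyperimmune degree* if it computes an escaping function. This holds for every uncomputable $A\le_T\emptyset'$. An oracle has *PA degree* if it computes, uniformly in $e$, total $\{0,1\}$-valued extensions of the functions $\varphi_e$.

We use the following classical facts, in which $R$ is a sequence of fair coin tosses.

- **(F1)** For every $A$, almost surely $(A\oplus R)'\equiv_T A'\oplus R$ [10, Chapter 8].
- **(F2)** If a fixed set is c.e. in $B\oplus R$ with positive probability, then it is c.e. in $B$. This is the relativized form of the theorem of [11].
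- **(F3)** For every $\epsilon>0$, some program with oracle $R$ computes an escaping function with probability at least $1-\epsilon$. This follows from Martin's theorem that almost every $R$ has hyperimmune degree [10, Theorem 8.21.1] and the Lebesgue density theorem.
- **(F4)** An oracle is high if and only if it computes a listing $h_1,h_2,\dots$ of exactly the proper predictors, in the sense that it computes $(k,\sigma)\mapsto h_k(\sigma)$ [12].
- **(F5)** Every nonempty $\Pi^0_1$ class has a low member [13].

## 3 Statement of the results

For an oracle $A$, let $S(A)$ be the set of all $\alpha\in[0,1/2)$ such that

- $\alpha$ is right-c.e. in $A''$, if $A$ is high;
- $\alpha$ is left-c.e. in $A'$ and $\emptyset''\le_T A'\oplus\alpha$, if $A$ is not high.

In both cases every member of $S(A)$ is right-c.e. in $A''$. The set $S(\emptyset)$ contains no number computable from $\emptyset'$, but it does contain $\sum_{e\notin\mathrm{Tot}}4^{-e}$.

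**Theorem 1.** *If $x$ is unoptimal, then $\varsigma_*(x)\in S(x)$. In particular,*
$$\emptyset''\le_T x'\oplus\varsigma_*(x).\tag{1}$$

The next theorem shows that, for generators, there is no further restriction.

**Theorem 2.** *For every oracle $A$ and every real $\alpha$, the following are equivalent.*

*(i) Some $A$-generator prints, with positive probability, an unoptimal sequence $x$ with $\varsigma_*(x)=\alpha$.*

*(ii) For every $\epsilon>0$, some $A$-generator does so with probability at least $1-\epsilon$.*

*(iii) $\alpha\in S(A)$.*

*If $A$ has hyperimmune or PA degree, these conditions are also equivalent to:*

*(iv) Some $A$-computable process $X$ is almost surely unoptimal with $\varsigma_*(X)=\alpha$.*

**Corollary 1.** *If $x$ is unoptimal and $\varsigma_*(x)$ is the limit of an $x$-computable sequence of rationals, for instance if it is zero, then $x$ computes a listing of exactly the proper predictors. An $A$-computable process with both properties in Theorem 1 of [3] exists if and only if $A$ is high.*

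*Proof.* In the first statement $\varsigma_*(x)\le_T x'$, so (1) and (F4) apply. An $A$-computable process as in the second statement gives $0\in S(A)$ by Theorem 2, so $A$ is high. Conversely, the process of [3] is computable from the listing supplied by (F4). ∎

The numbers in $S(\emptyset)$ can also be realized on individual sequences of little computational power, even with strong unoptimality.

**Theorem 3.** *For every $\alpha\in S(\emptyset)$ there is a nonempty $\Pi^0_1$ class all of whose members $x$ are strongly unoptimal with $\varsigma_*(x)=\alpha$. The values of $\varsigma_*$ on low unoptimal sequences form exactly the set $S(\emptyset)$, and so do its values on low strongly unoptimal sequences.*

Lastly, the case $A=\emptyset$ of Theorem 2(ii) cannot be improved in either of two natural ways. Part (a) below is the familiar optimality of Bayes prediction (compare [1, 2]), included for completeness.

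**Theorem 4.** *Consider a generator without an oracle.*

*(a) If it stalls with probability zero, then it prints an unoptimal sequence with probability zero.*

*(b) In any case, it prints a strongly unoptimal sequence with probability zero.*

The idea behind Theorem 1 is to use an arbitrary program $\varphi_e$ as a clock and to look at the predictors that finish before it does. If $\varphi_e$ is not total, the clock eventually imposes no restriction, and these predictors approach $\varsigma_*(x)$. If it is total, they can be merged into one proper predictor, so they stay strictly above $\varsigma_*(x)$. Thus totality is detected by comparing a number with $\varsigma_*(x)$. The merging needs care, because no deterministic predictor has vanishing regret on all sequences, even against the two constant predictors [14]. We avoid this obstacle by choosing, for each sequence, one binary digit of a randomized forecast.

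The constructions run this argument backwards. Starting from a test of totality by comparison with $\alpha$, we produce long blocks consisting of a key corrupted by noise. The key defeats a finite set of predictors, but it can be recomputed from their programs. The closer the noise level is to $\alpha$, the more predictors the test requires the key to defeat. When the required computations do not finish in time, the block is filled with fair coin tosses, which help no predictor.

## 4 Proof of Theorem 1

We start with two lemmas on merging predictors.

**Lemma 1.** *Let $p:\{0,1\}^*\to[0,1]$ be a computable real-valued function. For every $x$ there is a proper predictor $f$ such that*
$$\varsigma_-(f,x)\le\liminf_{n\to\infty}\frac1n\sum_{i=1}^n|p(x_1^{i-1})-x_i|.\tag{2}$$

*Proof.* Replace $p(\sigma)$ by a computable rational approximation in $[0,1)$ with error at most $2^{-|\sigma|}$. This does not change the right-hand side. Let $f_k(\sigma)$ be the $k$-th binary digit of $p(\sigma)$. Each $f_k$ is a proper predictor, and for both $b=0$ and $b=1$,
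$$|p(\sigma)-b|=\sum_{k\ge1}2^{-k}|f_k(\sigma)-b|.$$
By Fatou's lemma, the right-hand side of (2) is at least $\sum_k2^{-k}\varsigma_-(f_k,x)$. The weights sum to one, so some $f_k$ satisfies (2). ∎

**Lemma 2.** *Let $g_1,g_2,\dots$ be uniformly computable predictors. For every $x$ there is a proper predictor $f$ such that*
$$\varsigma_-(f,x)\le\liminf_{n\to\infty}\ \min_{k\le n}\varsigma(g_k,x_1^n).$$

*Proof.* For $K$ experts and $\ell$ rounds, the exponentially weighted average forecaster with learning rate $\sqrt{8\ln K/\ell}$ has total absolute loss at most $\sqrt{(\ell/2)\ln K}$ above that of the best expert [15, Theorem 2.2]. Run it afresh on each interval $((j-1)^2,j^2]$, with experts $g_1,\dots,g_{j^4}$. This defines a computable $p:\{0,1\}^*\to[0,1]$.

Compare $p$ with $g_k$, where $k\le n$, on the first $n$ bits. The intervals with $j^4<n$ contain at most $\sqrt n$ positions. An unfinished last interval contributes at most $2\sqrt n$ positions. There are at most $\sqrt n$ other intervals, and on each of them the excess loss is at most $2n^{1/4}\sqrt{\ln n}$. The total excess is therefore $o(n)$, uniformly in $k\le n$. Now apply Lemma 1. ∎

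The next notion links the lower bound with the constructions. An *$A$-certificate for $\alpha$* is a set $W\subseteq\mathbb N\times\mathbb Q$, c.e. in $A'$, such that for every $e$,
$$e\in\mathrm{Tot}\iff (e,q)\in W\text{ for some }q>\alpha.\tag{3}$$

**Lemma 3.** *A real $\alpha$ has an $A$-certificate if and only if either $A$ is high, or $\alpha$ is left-c.e. in $A'$ and $\emptyset''\le_T A'\oplus\alpha$.*

*Proof.* Let $W$ be a certificate. By (3), $\mathrm{Tot}$ is c.e. in $A'\oplus\alpha$, so $\emptyset''\le_T A'\oplus\alpha$. Put
$$\gamma=\sup\{q:(e,q)\in W\text{ for some }e\notin\mathrm{Tot}\},$$
with $\sup\emptyset=-\infty$. The set in braces is c.e. in $A'$, and $\gamma\le\alpha$. If $\gamma=\alpha$, then $\alpha$ is left-c.e. in $A'$. Otherwise, choose a rational $r$ with $\gamma<r<\alpha$. Then (3) remains true with $r$ in place of $\alpha$. Hence $\mathrm{Tot}$ is c.e. in $A'$, and $A$ is high.

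Conversely, if $A$ is high, take $W=\mathrm{Tot}\times\mathbb Q$. Suppose that $A$ is not high and the second alternative holds. Then $\alpha$ is irrational. Fix a machine deciding $\mathrm{Tot}$ from $A'$ and the lower cut $L$ of $\alpha$. Put $(e,q)$ into $W$ if the machine accepts $e$ under some finite sequence of oracle answers such that

- all answers about $A'$ are correct;
- every rational declared to be in $L$ is in $L$;
- every rational declared to be outside $L$ is at least $q$.

Since $L$ is c.e. in $A'$, so is $W$. If $q>\alpha$, all these answers are correct, so $e\in\mathrm{Tot}$. If $e\in\mathrm{Tot}$, consider the true computation. The finitely many rationals declared to be outside $L$ exceed $\alpha$, so this computation puts $(e,q)$ into $W$ for some $q>\alpha$. ∎

Now let $x$ be unoptimal and put $\alpha=\varsigma_*(x)$. One of the two constant predictors has lower error at most $1/2$, so $\alpha<1/2$. A rational $q$ exceeds $\alpha$ if and only if there are $e\in\mathrm{Tot}$ and a rational $q'<q$ with $\varsigma(\varphi_e,x_1^n)<q'$ for infinitely many $n$. Thus $\alpha$ is right-c.e. in $x''$. By Lemma 3, it remains to find an $x$-certificate for $\alpha$.

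Define
$$r_e(n)=\min\Big(\{1\}\cup\{\varsigma(\varphi_k,x_1^n):k\le n,\ T_k(n)<\infty,\ T_k(n)\le T_e(n)\}\Big).$$
The errors occurring here are defined, because $T_k(n)<\infty$. The relation $r_e(n)<q$ is c.e. in $x$: once a finite value $T_k(n)$ has been found, we can decide whether $T_k(n)\le T_e(n)$. Therefore
$$W=\{(e,q):r_e(n)\ge q\text{ for all but finitely many }n\}$$
is c.e. in $x'$. To verify (3), we must show that $e\in\mathrm{Tot}$ if and only if $\liminf_n r_e(n)>\alpha$.

Suppose that $e\notin\mathrm{Tot}$. Then $T_e(n)=\infty$ for all large $n$. For every $k\in\mathrm{Tot}$ we eventually have $r_e(n)\le\varsigma(\varphi_k,x_1^n)$. Hence $\liminf_n r_e(n)\le\alpha$.

Suppose that $e\in\mathrm{Tot}$. Let $g_k(\sigma)=\varphi_k(\sigma)$ if this computation halts within $T_e((|\sigma|+1)^2)$ steps, and let $g_k(\sigma)=0$ otherwise. These predictors are uniformly computable. If $T_k(n)\le T_e(n)$, then $g_k$ and $\varphi_k$ make the same guess at every position $i$ with $\sqrt n\le i\le n$. Consequently,
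$$\min_{k\le n}\varsigma(g_k,x_1^n)\le r_e(n)+n^{-1/2}.$$
Lemma 2 gives a proper $f$ with $\varsigma_-(f,x)\le\liminf_n r_e(n)$. Since $x$ is unoptimal, $\varsigma_-(f,x)>\alpha$. This completes the proof. ∎

## 5 Proof of Theorem 2

Each of (ii) and (iv) implies (i).

**Necessity.** Assume (i). For $R$ in a set of positive measure, there is an unoptimal $x\le_T A\oplus R$ with $\varsigma_*(x)=\alpha$. By (F1), applied to $A$ and to $A'$, we may discard a null set and assume that
$$x'\le_T A'\oplus R,\qquad x''\le_T A''\oplus R.$$
By Theorem 1, $\alpha$ lies in $[0,1/2)$ and is right-c.e. in $A''\oplus R$, and $\mathrm{Tot}$ is c.e. in $A'\oplus\alpha\oplus R$. Fact (F2) removes $R$ from both statements. This proves (iii) if $A$ is high.

If $A$ is not high, (F2) shows that almost surely $\mathrm{Tot}$ is not c.e. in $A'\oplus R$. Thus $x$ is not high for almost all $R$ under consideration. By Theorem 1, $\alpha$ is then left-c.e. in $A'\oplus R$, and by (F2) it is left-c.e. in $A'$. Again (iii) holds.

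For sufficiency we need the standard greedy rule for balancing vectors (see, e.g., [16]).

**Lemma 4.** *Given $v_1,v_2,\dots\in\{-1,1\}^d$, put $z_i=1$ if $\langle v_i,\sum_{k<i}z_kv_k\rangle\le0$, and $z_i=-1$ otherwise. Then every coordinate of $\sum_{i\le\ell}z_iv_i$ has absolute value at most $\sqrt{d\ell}$.*

*Proof.* Each step increases the squared Euclidean norm of the sum by at most $d$. ∎

The sign $z_i$ depends only on $v_1,\dots,v_i$, so the vectors may be chosen adaptively.

**The schedule.** Let $\alpha\in S(A)$. By Lemma 3, $\alpha$ has an $A$-certificate $W$. Since $W$ is $\Sigma^0_2$ in $A$, there are a computable sequence of pairs $(e_m,q_m)$ and an $A$-c.e. set of indices $m$, which we call *refuted*, such that
$$W=\{(e_m,q_m):m\text{ is not refuted}\}.$$
Condition (3) takes the following form.

- **(W1)** For every $e\in\mathrm{Tot}$ there is an unrefuted $m$ with $e_m=e$ and $q_m>\alpha$.
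- **(W2)** If $e_m\notin\mathrm{Tot}$ and $q_m>\alpha$, then $m$ is refuted.

The set $\mathbb Q\cap(\alpha,1/2)$ is $\Sigma^0_3$ in $A$, and so it is a projection of a set that is $\Pi^0_2$ in $A$. Hence there are a computable sequence of rationals $a_j\in(0,1/2)$ and uniformly $A$-c.e. sets $J_1\supseteq J_2\supseteq\cdots$, with intersection $J$, such that
$$\{a_j:j\in J\}=\mathbb Q\cap(\alpha,1/2).\tag{4}$$

A *request* is a triple $(j,D,s)$ with $j\le s$ and $D\subseteq\{1,\dots,j\}$. It asks for one block with noise level $a_j$ whose key defeats the predictors indexed by $D$. The request is *approved* if

- $j\in J_s$, and
- every $m\le s$ with $e_m\in\{1,\dots,j\}\setminus D$ and $q_m\ge a_j$ is refuted.

The set of approved requests is c.e. in $A$. Arrange all requests in a computable sequence.

Let $N_0=0$ and $N_n=n!$ for $n\ge1$. The $n$-th block is $B_n=(N_{n-1},N_n]$. Fix an escaping function $G$. A request $(j,D,s)$ is *ready* at stage $n$ if it has not been served before, $s\le n$, its approval is enumerated within $n$ steps, and
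$$T_e(N_n)\le G(n)\quad\text{for all }e\in D.\tag{5}$$
At stage $n$ we serve the first ready request and set $(b_n,D_n)=(a_j,D)$. If no request is ready, we set $(b_n,D_n)=(1/2,\emptyset)$. This schedule is computable from $A$ and $G$, by a program that does not depend on $G$. Note that $|D_n|\le n$.

**Lemma 5.** *(a) For every $e\in\mathrm{Tot}$ there is $c_e\in(\alpha,1/2]$ such that, for all but finitely many $n$, either $e\in D_n$ or $b_n\ge c_e$.*

*(b) If $j\in J$ and $D=\mathrm{Tot}\cap\{1,\dots,j\}$, then $(b_n,D_n)=(a_j,D)$ for infinitely many $n$.*

*Proof.* (a) Take $m$ from (W1) and put
$$c_e=\min\big(\{1/2,q_m\}\cup\{a_j:j\in J,\ j<e\}\big).$$
Choose $s_0\ge m$ such that $J_{s_0}$ and $J$ agree below $e$. Only finitely many requests have $s<s_0$, and each is served at most once. Consider a served request with $s\ge s_0$ and $e\notin D$. If $j<e$, then $j\in J$, so $a_j\ge c_e$. If $j\ge e$, approval forces $a_j>q_m\ge c_e$, because $m$ is not refuted. Stages that serve no request have $b_n=1/2\ge c_e$.

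(b) By (4) and (W2), every request $(j,D,s)$ with $s\ge j$ is approved. The functions $n\mapsto T_e(N_n)$ for $e\in D$ have a common computable bound, so (5) holds infinitely often. If such a request were never served, it would be ready at infinitely many stages. At each of them an earlier request would be served, which is impossible. ∎

**The process.** For $i\in B_n$, let
$$v_i=\big((-1)^{\varphi_e(X_1^{i-1})}\big)_{e\in D_n}.$$
These computations halt by (5). Compute the signs $z_i$ by Lemma 4, restarting at the beginning of each block. If $D_n$ is empty, then $z_i=1$. The sign $z_i$ is a function of $X_1^{i-1}$, so we may define the process by
$$P\big((-1)^{X_i}\ne z_i\mid X_1^{i-1}\big)=b_n\qquad(i\in B_n).$$

The conditional probability that a predictor $f$ errs at $i\in B_n$ equals
$$\pi_i(f)=\tfrac12-\big(\tfrac12-b_n\big)z_i(-1)^{f(X_1^{i-1})}\ \ge\ b_n.\tag{6}$$
By the strong law for bounded martingale differences, almost surely, for all of the countably many proper $f$,
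$$\varsigma(f,X_1^N)-\frac1N\sum_{i\le N}\pi_i(f)\longrightarrow0.\tag{7}$$

Fix $e\in\mathrm{Tot}$. If $e\in D_n$, then (6) and Lemma 4 show that the sum of $\pi_i(\varphi_e)$ over the first $\ell$ positions of $B_n$ is at least $\ell/2-\sqrt{n\ell}/2$. If $b_n\ge c_e$, this sum is at least $c_e\ell$. Hence, by Lemma 5(a), for $N\in B_n$,
$$\sum_{i\le N}\pi_i(\varphi_e)\ge c_eN-n^{3/2}\sqrt N-O(1).$$
Since $n=O(\log N)$, it follows from (7) that
$$\varsigma_-(\varphi_e,X)\ge c_e>\alpha\quad\text{almost surely.}\tag{8}$$

Next fix $j\in J$ and let $D=\mathrm{Tot}\cap\{1,\dots,j\}$. Let $g_j$ compute the current sign $z_i$ as though every block had $D_n=D$, and guess the bit $y$ with $(-1)^y=z_i$. This predictor is proper, since $D$ is a fixed finite set of indices of total functions. For the infinitely many $n$ in Lemma 5(b),
$$\sum_{i\le N_n}\pi_i(g_j)\le N_{n-1}+a_jN_n.$$
As $N_{n-1}/N_n\to0$, we obtain
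$$\varsigma_-(g_j,X)\le a_j\quad\text{almost surely.}\tag{9}$$

By (4), (8) and (9), almost surely $X$ is unoptimal and $\varsigma_*(X)=\alpha$. As in [3], the better predictor can be chosen independently of the realization: $g_j$ beats $\varphi_e$ whenever $j\in J$ and $a_j<c_e$.

**Effectiveness.** To prove (ii), obtain $G$ from (F3) and use an independent sequence of coin tosses to sample the blocks one after another. With probability at least $1-\epsilon$, the function $G$ is total and escaping. Conditionally on such a $G$, the preceding analysis applies.

If $A$ has hyperimmune degree, choose $G\le_T A$. The process is then $A$-computable, which gives (iv).

If $A$ has PA degree, omit condition (5) and define the vectors $v_i$ using $A$-computable total extensions of the functions $\varphi_e$. Lemma 5 still holds. The proofs of (8) and (9) are unchanged, since a total function coincides with its extension. This gives (iv) as well. ∎

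## 6 Proof of Theorem 3

Let $\alpha\in S(\emptyset)$. Take the pairs $(e_m,q_m)$ and the c.e. set of refuted indices from Section 5, with $A=\emptyset$.

Divide the positions into consecutive rounds. Round $n$ consists of $n$ segments of length $n^2$ and ends at position $M_n=\sum_{k\le n}k^3$. Its $l$-th segment has *level* $u=l/(2n)$.

Let $\tau(u,n)$ be the least $t$ such that, for every $m\le n$ with $q_m\ge u$, either $m$ is refuted within $t$ steps or $T_{e_m}(M_n)\le t$. Put $\tau(u,n)=\infty$ if there is no such $t$. The relation $\tau(u,n)\le t$ is decidable. Define
$$H(u,n)=\{1\}\cup\{e\le n:T_e(M_n)<\infty,\ T_e(M_n)\le\tau(u,n)\}.$$
These sets are uniformly c.e. Once a finite value of $\tau(u,n)$ has been found, the whole finite set $H(u,n)$ can be computed.

Given the preceding bits, call the content of a segment in round $n$ *balanced for $e$* if the number of errors of $\varphi_e$ on it differs from $n^2/2$ by at most $n^{3/2}/2$. Let $\mathcal C$ be the class of sequences in which every segment, of level $u$ in round $n$, satisfies two conditions:

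- **(C1)** Its content is balanced for every $e\in H(u,n)$.
- **(C2)** If $\tau(u,n)<\infty$, its content is the lexicographically least word satisfying (C1), given the preceding bits.

Any violation can be detected in finite time from a finite prefix, so $\mathcal C$ is a $\Pi^0_1$ class.

A word satisfying (C1) exists after every prefix. Indeed, apply Lemma 4 to the vectors of guesses of the at most $n$ functions indexed by $H(u,n)$, coded as signs, and choose each next bit $y$ so that $(-1)^y=z_i$. Each coordinate of the resulting sum is the number of correct guesses minus the number of errors. Choosing the segments one after another shows that $\mathcal C$ is nonempty.

Let $x\in\mathcal C$ and $e\in\mathrm{Tot}$. Take $m$ from (W1) and put $c=\min(q_m,1/2)>\alpha$. Since $m$ is never refuted, $e\in H(u,n)$ whenever $u\le c$ and $n\ge\max(e,m)$. For such $n$, the predictor $\varphi_e$ makes at least
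$$\lfloor2cn\rfloor\,\frac{n^2-n^{3/2}}2=(c-o(1))\,n^3$$
errors in round $n$. Since $M_{n+1}/M_n\to1$, we get $\varsigma_-(\varphi_e,x)\ge c>\alpha$.

Now let $q\in(\alpha,1/2)$ be rational. By (W2), $\tau(u,n)$ is finite for all $u\ge q$ and all $n$. Define a predictor $g$ as follows. On a segment of level at least $q$, it computes the word prescribed by (C2) from the bits preceding the segment, and guesses according to that word. On the other segments it guesses $0$. This procedure halts on every input, so $g$ is proper.

On $x$, the predictor $g$ makes no errors in segments of the first kind. In the others it agrees with $\varphi_1$, for which every segment is balanced. Its number of errors in round $n$ is therefore
$$(2qn+O(1))\big(n^2/2+O(n^{3/2})\big)=(q+o(1))\,n^3.$$
Thus $\varsigma_-(g,x)=\varsigma_+(g,x)=q$. Letting $q$ decrease to $\alpha$, we conclude that $x$ is strongly unoptimal and $\varsigma_*(x)=\alpha$.

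By (F5), $\mathcal C$ has a low member. Conversely, if $x$ is low and unoptimal, Theorem 1 gives $\varsigma_*(x)\in S(x)=S(\emptyset)$. ∎

## 7 Proof of Theorem 4

Let $X$ be the output of the generator and let $\rho$ be the probability that it is infinite. We may assume that $\rho>0$. We use the blocks $B_n$ of Section 5.

Fix a computable sequence of rationals $r_n\in(0,\rho)$. By simulating the generator, we can compute an event $C_n$ of probability greater than $r_n$, determined by finitely many coin tosses, on which these tosses make the generator print at least $N_n$ bits.

On $B_n$, let $f$ guess the more probable next bit given the past and $C_n$. It guesses $0$ if there is a tie or if the condition has probability zero. All probabilities involved are exactly computable rationals, so $f$ is proper.

For a proper $g$ and $N\in B_n$, let $\Delta_g(N)$ be the number of errors of $f$ minus that of $g$ at the positions in $(N_{n-1},N]$. Conditionally on $C_n$, its increments lie in $[-1,1]$ and have nonpositive conditional means. By the Azuma–Hoeffding inequality,
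$$P\big(C_n\text{ and }\Delta_g(N)>N^{2/3}\big)\le\exp(-N^{1/3}/8).$$
These bounds are summable over $N$. By the Borel–Cantelli lemma, almost surely, for every proper $g$ and all sufficiently large $n$ for which $C_n$ occurs,
$$\Delta_g(N)\le N^{2/3}\quad\text{for all }N\in B_n.\tag{10}$$

For (a), we have $\rho=1$ and may take $r_n=1-2^{-n}$. Almost surely all but finitely many $C_n$ occur. Summing (10) over the $O(\log N)$ blocks that meet $[1,N]$ gives $\varsigma(f,X_1^N)\le\varsigma(g,X_1^N)+o(1)$ for every proper $g$. Hence $f$ almost surely attains $\varsigma_*(X)$.

For (b), take $r_n=r$ for a fixed rational $r\in(0,\rho)$. With probability at least $r$, infinitely many $C_n$ occur, and then $X$ is infinite. Applying (10) at the ends of the corresponding blocks, and using $N_{n-1}/N_n\to0$, we get $\varsigma_-(f,X)\le\varsigma_+(g,X)$ for every proper $g$. The probability of a strongly unoptimal output is therefore at most $\rho-r$. It remains to let $r$ increase to $\rho$. ∎

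## 8 Conclusions

We have determined, for every oracle, which unattained infima of lower prediction errors a coin-tossing program with that oracle can produce with positive probability. At infimum zero, the construction of Kalociński and Steifer cannot be made more effective, because a listing of all proper predictors can be recovered from almost every realization. At suitable positive infima, a fair coin and an arbitrarily small risk of failure suffice.

The lower bound also has a positive reading. On a sequence that is not high, an optimal proper predictor exists whenever the infimum of errors can be consistently estimated from the data by a computable procedure.

The randomized predictors suggested in [3] do not restore optimality. Suppose that a predictor guesses $1$ with a computable probability $p(\sigma)$, using fresh coin tosses at each step. By the strong law, its lower error on $x$ almost surely equals the right-hand side of (2). By Lemma 1, this number exceeds $\varsigma_*(x)$ on every unoptimal sequence $x$.

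One question is left open. An almost surely unoptimal $A$-computable process exists when $A$ has hyperimmune or PA degree, and it does not exist when $A$ is computable. We do not know the exact class of oracles for which probability one can be reached.

## References

[1] P. H. Algoet, "The strong law of large numbers for sequential decisions under uncertainty," *IEEE Transactions on Information Theory*, vol. 40, no. 3, pp. 609–633, 1994.

[2] Ł. Dębowski and T. Steifer, "Universal coding and prediction on ergodic random points," *Bulletin of Symbolic Logic*, vol. 28, no. 3, pp. 387–412, 2022.

[3] D. Kalociński and T. Steifer, "An almost perfectly predictable process with no optimal predictor," in *IEEE International Symposium on Information Theory*, 2019, pp. 2504–2508.

[4] D. Kalociński and T. Steifer, "On unstable and unoptimal prediction," *Mathematical Logic Quarterly*, vol. 65, no. 2, pp. 218–227, 2019.

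[5] D. R. Hirschfeldt, C. G. Jockusch, Jr., T. H. McNicholl, and P. E. Schupp, "Asymptotic density and the coarse computability bound," *Computability*, vol. 5, no. 1, pp. 13–27, 2016.

[6] P. Moser and F. Stephan, "Depth, highness and DNR degrees," *Discrete Mathematics and Theoretical Computer Science*, vol. 19, no. 4, 2017.

[7] A. Nies, F. Stephan, and S. A. Terwijn, "Randomness, relativization and Turing degrees," *Journal of Symbolic Logic*, vol. 70, no. 2, pp. 515–535, 2005.

[8] V. V. V'yugin, "On sequences with non-learnable subsequences," arXiv:0806.4341, 2008.

[9] L. Bienvenu and C. P. Porter, "Bridging computational notions of depth," arXiv:2403.04045, 2024.

[10] R. G. Downey and D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*. Springer, 2010.

[11] K. de Leeuw, E. F. Moore, C. E. Shannon, and N. Shapiro, "Computability by probabilistic machines," in *Automata Studies*. Princeton University Press, 1956, pp. 183–212.

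[12] C. G. Jockusch, Jr., "Degrees in which the recursive sets are uniformly recursive," *Canadian Journal of Mathematics*, vol. 24, pp. 1092–1099, 1972.

[13] C. G. Jockusch, Jr. and R. I. Soare, "$\Pi^0_1$ classes and degrees of theories," *Transactions of the American Mathematical Society*, vol. 173, pp. 33–56, 1972.

[14] T. M. Cover, "Behavior of sequential predictors of binary sequences," in *Transactions of the Fourth Prague Conference on Information Theory*, 1965, pp. 263–272.

[15] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[16] J. Spencer, "Balancing games," *Journal of Combinatorial Theory, Series B*, vol. 23, pp. 68–74, 1977.
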